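# Ground truth or NP-hardness: a dichotomy for concordance maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise metrics such as the AUC and the concordance index are well understood when one function of the input orders every pair correctly. For survival times and graded labels this function may not exist, and it was open whether the metric can then be maximized efficiently. We prove a dichotomy. Near any regular point of a real-analytic model, either such a function exists and sorting is optimal, or maximizing the metric to inverse-polynomial accuracy is NP-hard. Hardness holds for a single, fully known model in fixed dimension, and it applies to improper learners. As a consequence, we classify all pairwise metrics on a finite label set: the concordance index is easy with three grades and NP-hard with four. It is also NP-hard for Weibull survival times whose scale and shape both vary.

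## 1 INTRODUCTION

Concordance metrics are standard for assessing scores in survival analysis, ordinal prediction and uncertainty quantification. They are easy to estimate from test data, but their maximizers are understood only in special cases. This paper asks what it takes to compute them in general.

Let $X$ take values in an open set $U\subseteq\mathbb R^d$, and fix the conditional law of a label $Y$ given $X$. Let $(X',Y')$ be an independent copy of $(X,Y)$. A bounded antisymmetric reward $a(y,y')$ defines a *preference* $M$ and a metric $\mathcal C$ on scoring functions $s$:

$$
M(x,x')=\mathbb E[a(Y,Y')\mid X=x,X'=x'],\qquad
\mathcal C(s)=\mathbb E\big[M(X,X')\operatorname{sgn}(s(X')-s(X))\big].
$$

For $a(y,y')=\operatorname{sgn}(y'-y)$, the concordance index (C-index) is $\frac12+\mathcal C(s)/(2P(Y\ne Y'))$. Other rewards give cost-weighted multipartite AUCs.

We call $s^*$ a *ground truth* on $V\subseteq U$ if

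$$
\operatorname{sgn}M(x,x')=\operatorname{sgn}(s^*(x')-s^*(x))\qquad\text{for all }x,x'\in V.
$$

It maximizes $\mathcal C$ for every input distribution on $V$. A *cycle* is a triple for which $M(x,x')$, $M(x',x'')$ and $M(x'',x)$ are all positive. A cycle rules out a ground truth.

Pignet et al. (2025) justify uncertainty metrics by exhibiting their ground truths. Their analysis of the UQ-C-index rests on one observation. In binary classification each input has two possible loss values, and the value pairs of two inputs are nested. The outer pair therefore decides the comparison alone.

Two earlier works leave open what happens without a ground truth. Nowak-Vila et al. (2023) isolate the survival models that have no optimal risk ordering. They give a consistent method with expensive inference, and do not determine whether the expense is necessary. Uematsu and Lee (2015) find the optimal score for three grades, but cover four or more only under an algebraic condition on the costs.

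We address both questions by applying the nesting observation to *positions in a ranking* instead of losses. If each item is confined to two positions, nested items do not interact, and the few interlaced ones can encode a graph. We then show that cycles at small scales suffice to enforce this confinement. The results are as follows.

- Near each regular point, an analytic model either has a ground truth or is NP-hard. For analytic models with a location parameter, the dichotomy is global.
- In the hard case, polynomially many samples suffice, but no polynomial-time learner succeeds unless NP ⊆ BPP.
- For finitely many labels, the problem is solved by sorting if the reward matrix has rank at most two, and is NP-hard otherwise.
- The C-index is NP-hard on every nonempty open set of Weibull parameters.

### 1.1 Scope

**The results concern the dependence on accuracy.** Any fixed accuracy $\varepsilon$ is attainable in polynomial time from the pairwise preferences (Kenyon-Mathieu and Schudy, 2007). We exclude running time polynomial in $1/\varepsilon$. We do not claim that usual scores lose much on real data.

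**Only pairwise metrics are treated.** Labels are independent given the inputs. Listwise metrics are not covered.

## 2 WHAT IT TAKES TO MAXIMIZE A CONCORDANCE METRIC

This section first exhibits hard preferences in two variables. It then finds them inside general models and draws the consequences for learning.

A *cohort* is a list of rational points $x_1,\dots,x_n$, with repetitions allowed. The value of scores $s_1,\dots,s_n$ is

$$
n^{-2}\sum_{i,j}M(x_i,x_j)\operatorname{sgn}(s_j-s_i).
$$

Consider an algorithm that takes a cohort in $V$ and $\varepsilon>0$, returns scores within $\varepsilon$ of the optimal value, and runs in time polynomial in the input length and $1/\varepsilon$. We call $V$ **hard** if a deterministic such algorithm implies P = NP, and one with success probability $2/3$ implies NP ⊆ BPP. The preference $M$ is fixed and is not part of the input.

### 2.1 Hard preferences in two variables

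For odd $q\ge3$, define on $\mathbb R^2$

$$
\Omega_q\big((\theta,c),(\theta',c')\big)=\theta'-\theta+(c'-c)^q .
$$

Each of the two terms has a ground truth. Their sum encodes vertex cover, which is NP-hard (Karp, 1972).

**Theorem 2.1.** *Fix an odd $q\ge3$. Given a graph with $m$ vertices and edges in total, one can compute in polynomial time a cohort $u_1,\dots,u_n\in\mathbb Q^2$ and $\varepsilon_0>0$ such that:*

1. *$n$, $\max_i\|u_i\|$ and $1/\varepsilon_0$ are at most polynomial in $m$;*
2. *the minimum size of a vertex cover can be computed in polynomial time from any rational number within $\varepsilon_0$ of the optimal value under $\Omega_q$.*

The proof is in Appendix A.

### 2.2 Finding these preferences inside a smooth model

Call $x$ *regular* if $\nabla_{x'}M(x,x')|_{x'=x}\ne0$. Some change of the input then shifts the outcome to first order.

**Theorem 2.2 (Hardness criterion).** *Let $M$ be smooth and $V\subseteq U$ open. Suppose that a smooth curve $\gamma$ in $V$ satisfies, for $t,t'$ near $t_0$,*

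$$
M(\gamma(t),\gamma(t'))=b(t)(t'-t)^q+O(|t'-t|^{q+1}),\tag{1}
$$

*where $q\ge2$ is an integer, $b$ is smooth, $b(t_0)\ne0$ and $\gamma(t_0)$ is regular. Then $V$ contains a cycle and is hard.*

Along such a curve, neighboring inputs are tied to first order but not exactly. Appendix B shows that a suitable magnification of $M$ converges to $\Omega_q$.

### 2.3 The dichotomy

For analytic models, this criterion is the only local obstruction to a ground truth.

**Theorem 2.3 (Local dichotomy).** *Let $M$ be real analytic and $x_0$ regular. Exactly one of the following holds.*

- *(a) Some neighborhood of $x_0$ has a ground truth.*
- *(b) Every neighborhood of $x_0$ contains a cycle and is hard.*

The proof is in Appendix C. The conclusion becomes global when one coordinate acts as a location parameter.

**Theorem 2.4 (Global dichotomy).** *Let $U=\mathbb R\times W$ with $W$ open and connected, and write $x=(h,z)$. Suppose that $M$ is real analytic, that $\partial M/\partial h'>0$ everywhere, and that $h'\mapsto M(x,(h',z'))$ has a zero for all $x,z'$. Then either $U$ has a ground truth, or every nonempty open subset of $U$ contains a cycle and is hard.*

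See Appendix D. Within this class, every model that lacks an optimal risk ordering in the sense of Nowak-Vila et al. (2023) is hard.

### 2.4 Consequences for learning

Consider a learner that knows the conditional law and receives independent inputs from an unknown distribution on $V$. With probability $2/3$, it must return $s$ such that $\mathcal C(s)\ge\sup\mathcal C-\varepsilon$.

**Theorem 2.5.** *Let $M$ be smooth, and let $V$ be a bounded open box with closure in $U$.*

1. *A learner with unrestricted computation needs $O(\varepsilon^{-d-2})$ samples.*
2. *If $V$ is hard and NP ⊄ BPP, no learner runs in time polynomial in $1/\varepsilon$ and the bit length of the inputs, even if it may output an arbitrary circuit.*

The proof is in Appendix E. Labeled samples do not help when labels can be simulated efficiently, as in Section 4. In those hard models, no method combines polynomial computation with a polynomial convergence rate uniformly over input distributions, unless NP ⊆ BPP.

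## 3 RELATED WORK

Clémençon et al. (2008) identify the optimal pairwise rule as the sign of $M$. Pignet et al. (2025), Uematsu and Lee (2015) and Nowak-Vila et al. (2023) give settings in which a score induces this rule. The last of these covers proportional hazards and, building on Lebedev (2019), Weibull laws with fixed scale.

Ordering items from arbitrary preferences is NP-hard (Cohen et al., 1999). Duchi et al. (2013) use this kind of hardness against efficient consistent surrogates, and Calauzènes et al. (2012) give unconditional results for convex ones. These arguments allow general supervision on the whole list. Independent dice can also realize arbitrary oriented graphs (Moon and Moser, 1967), with a number of outcomes that grows with the graph.

The closest hardness results in fixed dimension concern the aggregation of four rankings (Dwork et al., 2001) or three (Peters, 2026; Madarasi, 2026). There the preference is discontinuous and the items' outcomes are dependent. On the positive side, Rajkumar et al. (2022) solve feedback arc set for unweighted tournaments with a rank-two representation.

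Two ingredients come from utility theory. The link between transitive bilinear preferences and ratios of expectations is due to Fishburn (1983). Following curves of first-order indifference is the classical approach to integrability (see Debreu, 1972). To our knowledge, no earlier work derives NP-hardness from cycles in a fixed smooth model.

### 3.1 Synthesis for the C-index

| Conditional laws | Status | Source |
|---|---|---|
| Two grades | Ground truth | Classical |
| Three grades | Ground truth | Uematsu and Lee (2015) |
| Four or more grades | **Hard** | Theorem 4.1 |
| Nested two-point losses | Ground truth, up to ties | Pignet et al. (2025) |
| Weibull, fixed shape or fixed scale | Ground truth | Nowak-Vila et al. (2023) |
| Weibull, both varying | **Hard** | Theorem 4.2 |

## 4 APPLICATIONS

### 4.1 Graded labels

Let $Y\in\{1,\dots,K\}$, and let the rewards $A_{kl}=a(k,l)$ be rational. Take the input to be the label distribution $p$ itself, in the interior of the simplex. Then $M(p,p')=p^\top Ap'$. An antisymmetric matrix has even rank, so the following two cases are exhaustive.

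**Theorem 4.1.**

1. *If $\operatorname{rank}A\le2$, write $A=\alpha\beta^\top-\beta\alpha^\top$ and $r_i=(\alpha^\top p_i,\beta^\top p_i)$. It is optimal to sort a cohort by the counterclockwise angle from $-\sum_jr_j$ to $r_i$. Zero vectors may be given any direction.*
2. *If $\operatorname{rank}A\ge4$, every nonempty open subset of the simplex contains a cycle and is hard.*

The proof is in Appendix F. When $A_{1K}\ne0$, rank two is equivalent to

$$
A_{1K}A_{kl}=A_{1l}A_{kK}-A_{1k}A_{lK}\qquad\text{for all }k,l.
$$

This is the sufficient condition of Uematsu and Lee (2015), which is thus the exact boundary of tractability unless P = NP.

For the C-index, the leading $4\times4$ block of $A$ has Pfaffian $1-1+1=1$, so every $K\ge4$ is hard. This includes the direct four-class version of the UQ-C-index, already for a constant softmax vector with distinct entries.

### 4.2 Weibull survival times

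Let $x=(\lambda,\sigma)\in\mathbb R\times(0,\infty)$ and $\log Y=\lambda+\sigma\log E$, where $E$ is standard exponential. Then $Y$ is Weibull with scale $e^\lambda$ and shape $1/\sigma$.

**Theorem 4.2.** *For the C-index, every nonempty open set of Weibull parameters contains a cycle and is hard.*

Appendix G verifies (1) with $q=3$, without using analyticity. If $\log E$ is replaced by symmetric noise with a positive density, then $\lambda$ is a ground truth. The log-normal and log-logistic models are therefore solved by sorting.

## 5 CONCLUSION

A ground truth tells the user what a concordance metric rewards. Near regular points of analytic models, its existence also determines whether maximization reduces to sorting or is NP-hard. Four grades, or the two Weibull parameters, already give the hard case.

The dichotomy does not cover nonregular points, and for smooth nonanalytic models we have only a sufficient condition for hardness. The exact dependence of the running time on $1/\varepsilon$ remains open.

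# Supplementary Materials

## A PROOF OF THEOREM 2.1

### A.1 Intermediate results

**Lemma A.1.** *Suppose that the population is partitioned into finitely many types, and that $M$ depends only on types. Then some optimal score is constant on each type and takes distinct values on distinct types.*

*Proof.* Fix any score. Independently draw one representative from each type of positive mass, and give the whole type its representative's score. Pairs within a type contribute zero by antisymmetry, so the expected value is unchanged. Breaking ties between types uniformly at random also preserves it. Hence one of the finitely many orders of the types is at least as good. ∎

We next encode vertex cover with two positions per item. Let the graph have vertices $1,\dots,N$, edge set $\mathcal E$ and vertex cover number $\mathrm{vc}$, so that $m=N+|\mathcal E|$.

Arrange $2m$ *slots* on a line. For $i=1,\dots,N$ in turn, place a slot $i^-$, then a slot $(i,e)$ for each edge $e\ni i$, then a slot $i^+$. Vertex $i$ owns $i^-$ and $i^+$. Edge $e=\{i,j\}$ owns $(i,e)$ and $(j,e)$. Give the slots bonuses

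$$
\beta_{i^-}=-1,\qquad \beta_{i^+}=0,\qquad \beta_{(i,e)}=N+1-2i .
$$

Each vertex and each edge chooses one of its two slots. The payoff $G$ is the sum of the chosen bonuses plus one term for every vertex–edge pair, incident or not. This term is $+1$ if the vertex comes first, and $-1$ otherwise.

**Lemma A.2.** $\max G=|\mathcal E|-\mathrm{vc}$.

*Proof.* The slots of a vertex not incident to $e$ are either nested between those of $e$ or on one side of both. Its comparison with $e$ therefore depends only on the choice of $e$.

Specifically, if $e$ chooses $(i,e)$, the vertices other than $i$ contribute $(i-1)-(N-i)$, which cancels the bonus. What remains is $+1$ if $i$ chooses $i^-$, and $-1$ otherwise.

Let $S$ be the set of vertices choosing their left slot. The best choices for the edges give

$$
G=|\mathcal E|-2\,\#\{\text{edges not covered by }S\}-|S|.
$$

Adding an endpoint of an uncovered edge increases this quantity, so it is maximized by a minimum vertex cover. ∎

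### A.2 Main proof

We build points $u_i$ with positive weights $w_i$, and study

$$
F=\sum_{i\text{ before }j}w_iw_j\,\Omega_q(u_i,u_j)
$$

over their orders. Constants in $O(\cdot)$ depend only on $q$. Let $\Lambda$ be a sufficiently large integer depending on $q$, and put

$$
C=\Lambda m^3,\qquad \mu=C^{-q-3},\qquad \Gamma=(2^q-2)C^q,\qquad \eta=\mu\Gamma/2=O(C^{-3}).
$$

Let $\xi_1,\xi_2,\dots$ repeat the $q+1$ values $q,q-2,\dots,-q$ in this order. One period sums to zero, and its nonempty proper prefixes have sum at least $q$. Set $P(c)=\sum_{j=1}^{q+1}(c-\xi_j)^q$.

**Mobile points.** Number the vertices and edges together by $k=1,\dots,m$. Put $c_k=2C+k$ for a vertex and $c_k=C+k$ for an edge. The corresponding *mobile point* has weight $\mu$ and coordinates $(\vartheta_k,c_k)$, where

$$
\vartheta_k=-P(c_k)/(q+1)=-c_k^q+O(C^{q-2}).\tag{2}
$$

Since $q$ is odd, a vertex $k$ and an edge $l$ satisfy

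$$
\Omega_q(k,l)=-C^q+(2C)^q-C^q+O(mC^{q-1})=\Gamma+O(mC^{q-1}).\tag{3}
$$

For two vertices or two edges, $\Omega_q=O(mC^{q-1})$.

**Posts.** Number the slots $b=1,\dots,2m$ from left to right, and let $k(b)$ be the owner of slot $b$. We create $2m$ blocks of $q+1$ heavy points, called *posts*. Slot $b$ will be the gap immediately after block $b$. Put

$$
\Theta=(2q)^q+2,\qquad H_b=\Theta\sum_{j\le b(q+1)}j,
$$

and define polynomials $D_0=0$ and

$$
D_b(c)=(H_b+1)\Big[1-\big(1-c/c_{k(b)}\big)^2\Big]+\eta\beta_b .
$$

They have degree at most two and coefficients of size $O(m^2/C)$.

By the Vandermonde determinant, the polynomials $(c-\xi_j)^q$ in one period form a basis of the polynomials of degree at most $q$. We can thus solve

$$
\sum_{j\in\text{block }b}\delta_j(c-\xi_j)^q=D_b(c)-D_{b-1}(c)\tag{4}
$$

with rational $\delta_j=O(m^2/C)$. Because $q\ge3$, comparing coefficients of $c^q$ shows that the $\delta_j$ sum to zero in each block.

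Post $j$ has weight $w_j=1+\delta_j$ and coordinates $(\theta_j,\xi_j)$, where $\theta_j=\Theta j/w_j$. For large $\Lambda$ we have $|\delta_j|\le1/4$ and $|\theta_j-\Theta j|=O(m^3/C)\le1/2$.

**In an optimal order, the posts are sorted.** Posts $i<j$ satisfy $\Omega_q(i,j)\ge\Theta-1-(2q)^q=1$. Any order with an inversion therefore loses at least $2(3/4)^2>1$ in the terms between posts. All terms involving a mobile point total $O(\mu m^2C^q)=O(m^2/C^3)$ in absolute value, which cannot compensate.

**In an optimal order, each mobile point occupies a slot that it owns.** Suppose that mobile point $k$ follows exactly $g$ of the sorted posts. Up to a constant independent of $g$, its terms with the posts sum to $2\mu f_k(g)$, where

$$
f_k(g)=\sum_{j\le g}w_j\big[\vartheta_k-\theta_j+(c_k-\xi_j)^q\big].
$$

At the end of block $b$, equations (2) and (4) give

$$
\begin{aligned}
f_k(b(q+1))&=b\big[(q+1)\vartheta_k+P(c_k)\big]-H_b+D_b(c_k)\\
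&=1-(H_b+1)\big(1-c_k/c_{k(b)}\big)^2+\eta\beta_b .
\end{aligned}\tag{5}
$$

If $k$ owns slot $b$, this equals $1+\eta\beta_b\ge1-\eta m$. Otherwise it is at most $1-1/(9C^2)+\eta m$, because the $c_k$ are distinct integers in $[C,3C]$.

The remaining gaps are worse. First, $f_k(0)=0$. Next, (2) gives

$$
\vartheta_k+(c_k-\xi_j)^q=-q\xi_jc_k^{q-1}+O(C^{q-2}).
$$

On a nonempty proper prefix of a block, $\sum w_j\xi_j\ge1$ for large $\Lambda$, and every $\theta_j$ is positive. Hence, strictly inside a block,

$$
f_k(g)\le1+\eta m-qC^{q-1}+O(C^{q-2})\le0 .
$$

Moving a misplaced mobile point to a slot that it owns thus gains at least $2\mu\big(1/(9C^2)-2\eta m\big)$ against the posts. It loses at most $O(\mu^2mC^q)=O(\mu m/C^3)$ against the other mobile points. For large $\Lambda$ the move is a strict improvement.

**The optimal value.** Consider any order with sorted posts in which each mobile point occupies a slot that it owns. By (3), (5) and $2\mu\eta=\mu^2\Gamma$,

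$$
F=F_0+\mu^2\Gamma\big(G+O(m^3/C)\big),
$$

where $F_0$ is computable and independent of the chosen slots. For large $\Lambda$, Lemma A.2 yields

$$
\left|\frac{\max F-F_0}{\mu^2\Gamma}-\big(|\mathcal E|-\mathrm{vc}\big)\right|\le\frac18 .
$$

**Removing the weights.** Replacing each $w_i$ by $\lfloor Lw_i\rfloor/L$ changes $F$ by $O(m^2C^q/L)$ in every order. Choose a polynomially bounded integer $L$ that makes this at most $\mu^2\Gamma/8$, and call the new objective $F'$.

Form a cohort with $\lfloor Lw_i\rfloor$ copies of each $u_i$, so that $n=O(Lm)$. By Lemma A.1 its optimal value is $2(L/n)^2\max F'$. Set $\varepsilon_0=(L/n)^2\mu^2\Gamma/4$. An $\varepsilon_0$-approximation of the optimal value determines the integer $|\mathcal E|-\mathrm{vc}$ to within $3/8$, hence exactly. All coordinates, $n$ and $1/\varepsilon_0$ are polynomially bounded. ∎

## B PROOF OF THEOREM 2.2

**Magnification.** Exchanging $t$ and $t'$ in (1) and using antisymmetry shows that $q$ is odd. After an affine change of parameter, we may assume $t_0=0$ and $b(0)=1$.

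Let $x_0=\gamma(0)$, and choose $v$ with $\nabla_{x'}M(x_0,x_0)\cdot v=1$. Antisymmetry gives $\nabla_xM(x_0,x_0)\cdot v=-1$. Define

$$
\Psi_\rho(\theta,c)=\gamma(\rho c)+\rho^q\theta v .
$$

Let $u,u'$ have coordinates bounded by $B\ge1$, with $\rho B$ small. By (1),

$$
M(\gamma(\rho c),\gamma(\rho c'))=\rho^q(c'-c)^q+O((\rho B)^{q+1}).
$$

At distance $O(\rho B)$ from $(x_0,x_0)$, the two derivatives along $v$ are $\mp1+O(\rho B)$. Therefore

$$
M(\Psi_\rho u,\Psi_\rho u')=\rho^q\big[\Omega_q(u,u')+O(\rho B^{q+1})\big].\tag{6}
$$

The points $(-4,2)$, $(-2,1)$, $(0,0)$ form a cycle for $\Omega_q$, with preferences $1$, $1$ and $2^q-4$. By (6), $V$ contains a cycle.

**Reduction.** Replace $\gamma$ by its Taylor polynomial of degree $q$. Round its coefficients, and the coordinates of $v$, to multiples of $\rho^{q+1}$. Each point moves by $O((\rho B)^{q+1})$, so (6) still holds.

Take the cohort and $\varepsilon_0$ of Theorem 2.1, and let $B$ bound its coordinates. Choose a polynomially bounded integer $1/\rho$ so that the error inside the brackets of (6) is at most $\varepsilon_0/4$. We also require the mapped cohort to lie in a fixed rational ball in $V$ whose interior contains $x_0$.

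Scores that are $\rho^q\varepsilon_0/2$-optimal for the mapped cohort are then $\varepsilon_0$-optimal under $\Omega_q$. Their value under $\Omega_q$ determines the vertex cover number.

The Taylor coefficients and $v$ need not be computable. They form a fixed number of bounded reals, so there are only polynomially many candidates for their rounded values. Run the assumed algorithm for every candidate whose cohort lies in the ball, and keep the best value under $\Omega_q$. No output exceeds the optimum, and the correct candidate comes within $\varepsilon_0$ of it. A randomized algorithm needs to succeed only on that candidate. Hence $V$ is hard. ∎

## C PROOF OF THEOREM 2.3

The alternatives exclude each other, because a cycle rules out a ground truth.

Choose affine coordinates $x=(h,z)$ with $x_0=0$ and $\partial_{h'}M(0,0)>0$. For small $r$, let $Q=\{|h|<r,\ \|z\|<r\}$. On $Q\times Q$, the function $M$ is strictly increasing in $h'$ and strictly decreasing in $h$. Moreover, $\|\nabla_{z'}M\|/\partial_{h'}M\le L$ for a constant $L$.

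Call two points *tied* if their preference is zero. Call an analytic curve $\gamma:I\to Q$, on an open interval $I$, *neutral* if

$$
\phi(t,t')=M(\gamma(t),\gamma(t'))
$$

satisfies $\partial_{t'}\phi(t,t)=0$ for all $t$.

**Case 1: some neutral curve has $\phi\not\equiv0$.** By analyticity, there is a least $q$ for which $b(t)=\partial_{t'}^q\phi(t,t)/q!$ is not identically zero. Antisymmetry and neutrality give $q\ge2$. Taylor's theorem gives (1) at any $t_0$ with $b(t_0)\ne0$. All points of $Q$ are regular, so Theorem 2.2 shows that $Q$ contains a cycle and is hard.

**Case 2: on every neutral curve, all points are mutually tied.** Put $\delta=r/(30(1+L))$ and $Q'=\{|h|<r/2,\ \|z\|<\delta\}$. Take $x=(h,z)$ and $x'=(h',z')$ in $Q'$. The parabola

$$
\pi(t)=(1-t^2)z+\tfrac12t(t+1)z'
$$

passes through $0,z,z'$ at $t=-1,0,1$. On $(-2,2)$, both $\|\pi\|$ and $\|\dot\pi\|$ are at most $7\delta$.

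Lift it to a curve $\gamma(t)=(g(t),\pi(t))$ by solving

$$
\dot g(t)=-\frac{\nabla_{z'}M(\gamma(t),\gamma(t))\cdot\dot\pi(t)}{\partial_{h'}M(\gamma(t),\gamma(t))},\qquad g(0)=h .
$$

Since $|\dot g|\le7L\delta$, the solution exists on $(-2,2)$ and stays in $Q$. It is analytic, and neutral by construction. Hence the three points

$$
x,\qquad x^\circ=(g(-1),0),\qquad x''=(g(1),z')
$$

are mutually tied.

By monotonicity, $x^\circ$ is the only point of $Q$ on the axis $z=0$ that is tied with $x$. So $s(x)=g(-1)$ depends only on $x$. We obtain

$$
\operatorname{sgn}M(x,x')=\operatorname{sgn}(h'-g(1))=\operatorname{sgn}M(x^\circ,x')=\operatorname{sgn}(s(x')-s(x)).\tag{7}
$$

The first two equalities hold because $x$ and $x^\circ$ are tied with $x''$, and $M$ increases in $h'$. The last holds because $(s(x'),0)$ is tied with $x'$, and $M$ decreases in $h$. Thus $s$ is a ground truth on $Q'$.

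If Case 2 occurs for some small $r$, then (a) holds. Otherwise Case 1 occurs for every small $r$, and (b) holds. ∎

## D PROOF OF THEOREM 2.4

Every point is regular. If alternative (b) of Theorem 2.3 holds everywhere, we are done. Suppose instead that a ground truth exists near $x_0=(h_0,z_0)$.

Let $T(x,z')$ be the unique point of $\mathbb R\times\{z'\}$ that is tied with $x$. The implicit function theorem shows that $T$ is analytic. So is

$$
R(x,z',z'')=M\big(T(x,z'),T(x,z'')\big).
$$

Near $(x_0,z_0,z_0)$, both arguments of $M$ are close to $x_0$ and have the same ground-truth value as $x$. Hence $R$ vanishes on an open set. Its domain $U\times W\times W$ is connected, so it vanishes everywhere.

For all $x$ and $z'$, the points $x$, $T(x,z_0)$ and $T(x,z')$ are therefore mutually tied. Let $s(x)$ be the first coordinate of $T(x,z_0)$. The argument for (7) shows that $s$ is a ground truth on $U$. ∎

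## E PROOF OF THEOREM 2.5

**Part 1.** The preference is Lipschitz on $V\times V$. Partition $V$ into $J=O(\varepsilon^{-d})$ cells, small enough that replacing inputs by cell centers changes $M$ by at most $\varepsilon/4$. By Lemma A.1, some order of the cells is optimal for the rounded preference.

With $n$ samples, the expected $\ell_1$ error of the empirical cell frequencies is at most $\sqrt{J/n}$. By Markov's inequality, $n=O(J/\varepsilon^2)$ samples estimate the values of all cell orders to within $\varepsilon/4$, with probability $2/3$. The empirically best order then loses at most $\varepsilon$.

**Part 2.** Given a cohort, run the learner on uniform draws from it, and evaluate the returned circuit on its points. By Lemma A.1, the optimum over scoring functions equals the cohort optimum. A polynomial-time learner would thus solve the cohort problem with probability $2/3$, which implies NP ⊆ BPP. ∎

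## F PROOF OF THEOREM 4.1

**Part 1.** This is the classical fact that convexification maximizes area. We include a proof for signed areas.

We have $M(p_i,p_j)=\det(r_i,r_j)$. Add the vector $r_0=-\sum_{i\ge1}r_i$. For any order of $r_0,\dots,r_n$, the sum $\sum_{i\text{ before }j}\det(r_i,r_j)$ is twice the signed area of the closed polygon with these edges. It is invariant under cyclic shifts. When $r_0$ comes first, its terms sum to zero. It therefore suffices to show that the angular cyclic order maximizes signed area.

Discard zero vectors. If the rest are parallel, every order has value zero. Otherwise, take an optimal polygon, and let $Q$ be the convex hull of its vertices.

Moving an edge $r_i$ past subsequent edges with sum $y$ changes the objective by $-2\det(r_i,y)$. By optimality, every vertex lies weakly to the left of every edge. Each edge thus runs counterclockwise along the boundary of $Q$.

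The polygon goes around $Q$ some number $k\ge1$ of times, and has signed area $k\operatorname{area}(Q)$. Sorting its edges by angle produces a translate of $kQ$, of area $k^2\operatorname{area}(Q)$. The sorted order is therefore optimal.

**Part 2.** Write $\omega(u,u')=u^\top Au'$. A nonempty open subset $V$ of the simplex spans $\mathbb R^K$, so it contains some $p$ with $Ap\ne0$.

Choose $p'$ with $\omega(p,p')=1$. On the $\omega$-orthogonal complement of $\{p,p'\}$, the form has rank at least two. Hence $p$ lies in a four-dimensional subspace $S$ on which $\omega$ is nondegenerate.

There is then $v\in S$ such that $\mathbf 1^\top u=\omega(u,v)$ for all $u\in S$. In particular, $\mathbf 1^\top v=0$ and $\omega(p,v)=1$, so $p$ is regular.

The $\omega$-orthogonal complement of $\{p,v\}$ in $S$ has a basis $e,f$ with $\omega(e,f)=1$. Both vectors have coordinate sum zero. For small $\rho>0$, the points

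$$
p+\rho e,\qquad p+\rho f,\qquad p-\rho(e+f)
$$

lie in $V$ and form a cycle, with all three preferences equal to $\rho^2$. No neighborhood of $p$ has a ground truth, so Theorem 2.3 shows that $V$ is hard. ∎

## G PROOF OF THEOREM 4.2

Let $\Phi$ be the distribution function of $\log E$, and let $E'$ be an independent copy of $E$. Then

$$
M=2\,\mathbb E\,\Phi\!\left(\frac{\lambda'-\lambda+\sigma'\log E'}{\sigma}\right)-1 .
$$

All derivatives of $\Phi$ are bounded, and $\log E'$ has all moments. Thus $M$ is smooth. Also $\partial_{\lambda'}M>0$, so every point is regular.

Put $G=E+E'$ and $D=\frac12\log(E'/E)$. These variables are independent, $G$ has the Gamma(2) law, and $\tanh D=(E'-E)/G$ is uniform on $(-1,1)$. Let

$$
\kappa=\mathbb E\log(G/2),\qquad Z=\log(G/2)-\kappa .
$$

Then $\log E'-\kappa=Z+D-\log\cosh D$ and $\log E-\kappa=Z-D-\log\cosh D$.

Through any point $(\lambda_0,\sigma_0)$, consider the line $\gamma(\sigma)=(\lambda_0-\kappa(\sigma-\sigma_0),\sigma)$. For two points on it, set $\tau=(\sigma'-\sigma)/(\sigma'+\sigma)$. We get

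$$
\log Y'-\log Y=(\sigma+\sigma')\big[D-\tau\log\cosh D+\tau Z\big].
$$

For $|\tau|\le1/2$, the bracket has derivative at least $1/2$ in $D$. It has a unique zero $D^*$, which satisfies $|D^*|\le2|\tau Z|$. Conditioning on $Z$ gives

$$
M(\gamma(\sigma),\gamma(\sigma'))=-\mathbb E\tanh D^* .
$$

Uniformly over real $t$, we have $\log\cosh t=t^2/2+O(t^4)$ and $\tanh t=t-t^3/3+O(|t|^5)$. Substituting into $D^*=-\tau Z+\tau\log\cosh D^*$ gives

$$
D^*=-\tau Z+\tfrac12\tau^3Z^2+R_1,\qquad
\tanh D^*=-\tau Z+\tau^3\big(\tfrac12Z^2+\tfrac13Z^3\big)+R_2 .
$$

Each remainder is bounded by $|\tau|^5$ times a fixed polynomial in $|Z|$.

The variable $Z$ is centered and has all moments. Its second and third moments are the second and third derivatives of the log-Gamma function at $2$:

$$
\mathbb EZ^2=\sum_{k\ge2}k^{-2},\qquad \mathbb EZ^3=-2\sum_{k\ge2}k^{-3}.
$$

Consequently,

$$
M(\gamma(\sigma),\gamma(\sigma'))=-c_*\tau^3+O(|\tau|^5),\qquad
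c_*=\sum_{k\ge2}\Big(\frac1{2k^2}-\frac2{3k^3}\Big).
$$

Every summand is positive, so $c_*>0$. This is (1) with $q=3$ and $b(\sigma)=-c_*/(8\sigma^3)$, and Theorem 2.2 applies. ∎
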